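# A Short Proof that Coarse-to-Fine Flows Tighten the Single-Commodity Flow Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Network flows are a standard device for forcing the vertices chosen by an integer program to be connected to a root. Borndörfer, Schwartz, and Surau introduced a coarse-to-fine flow formulation for this task. Their main theoretical result is that its LP relaxation, projected onto the vertex variables, is contained in that of the single-commodity flow formulation with the same big $M$, and that the inclusion can be strict. We give a short, self-contained proof. It adds two arc vectors and takes a minimal solution of the inequalities satisfied by their sum. No induction over intermediate networks and no theorem on flows is needed.

## 1 Introduction

Many problems in districting and network design ask for a connected subgraph containing a given root. A compact way to model this requirement is to let the root send one unit of flow to every chosen vertex. This *single-commodity flow* (SCF) formulation goes back to Gavish and Graves [GG81], and Maculan [Mac87] used it for Steiner trees. Its weakness is a large constant $M$ that links the flow to the vertex variables.

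Borndörfer, Schwartz, and Surau [BSS21] address this weakness for graphs with long paths of degree 2 vertices. Their *coarse-to-fine* (C2F) formulation has one flow that jumps over these paths and a second flow, with smaller bounds, that supplies their inner vertices. Their Propositions 1 and 2 state that the C2F relaxation is always at least as tight as the SCF relaxation, and sometimes tighter. The inclusion is argued by induction: one path at a time is moved into the coarse network, and both networks and both flows are rebuilt. This is the only earlier proof we know. Our comparison refers to the report version, as we have not examined the journal version or the related thesis [Sch23].

We keep from [BSS21] the idea of adding coarse and fine flow along a path. The simplification comes from asking only that each vertex receive *at least* its demand. A vector with this property can be written down at once, and its capacity bounds are constraints of the C2F model. Any surplus then disappears by minimality. Allowing a surplus and removing it afterwards is the classical preflow idea of Karzanov [Kar74], see also Goldberg and Tarjan [GT88]. We prove the little that we need of it.

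Section 2 states the two models. Section 3 proves the inclusion and its strictness and compares the argument with the original one. Section 4 concludes.

## 2 The Two Flow Formulations

**Definitions and Notation** Let $G=(V,E)$ be a finite simple graph with root $r$, let $D=(V,A)$ be its bidirected version, and put $M=|V|-1$. For a vector $z$ on the arcs of a digraph, $z(B)$ is the sum of its entries over an arc set $B$. The *excess* of $z$ at $v$ is the inflow minus the outflow,

$$\operatorname{ex}_z(v):=z(\delta^-(v))-z(\delta^+(v)),$$

taken in the digraph on which $z$ is defined.

**Single-Commodity Flow (SCF)** The projected SCF relaxation $\mathcal F$ consists of all $y\in[0,1]^V$ for which some $z\in\mathbb R^A_{\ge0}$ satisfies

$$
\begin{aligned}
y_r&=1, && &&\text{(1a)}\\
\operatorname{ex}_z(v)&=y_v &&\forall v\in V\setminus\{r\}, &&\text{(1b)}\\
z_{uv}&\le M y_v &&\forall (u,v)\in A. &&\text{(1c)}
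\end{aligned}
$$

**Construction** Fix a set $V_c\subseteq V$ that contains $r$ and every vertex of degree greater than 2. Its vertices are *coarse*, and all others are *fine*. A *chain* is a path or cycle of $G$ with at least one edge, traversed in one direction, that starts and ends at coarse vertices and whose inner vertices are fine. Since fine vertices have degree at most 2, each arc of $D$ lies on at most one chain.

The coarse network $D_c=(V_c,A_c)$ has one arc $\hat a$ for each chain, leading from its start to its end. We write $P_f(\hat a)$ for the set of inner vertices of that chain. The fine network $D_f=(V,A_f)$ consists of the arcs of $D$ with at least one fine endpoint.

Every arc $(u,v)$ with a fine head $v$ has a constant $M_{uv}\le M$. If $v$ lies on a chain from $i$ to $j$, the choice in [BSS21] is

$$M_{uv}=\max\{\operatorname{dist}(u,i),\ \operatorname{dist}(u,j)\}.$$

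We call these the *distance constants*. The construction in [BSS21] also assumes that $D_c$ is simple and that all leaves are coarse. We need neither assumption.

**Coarse-to-Fine Flow (C2F)** The projected C2F relaxation $\mathcal C$ consists of all $y\in[0,1]^V$ for which some $\hat x\in\mathbb R^{A_c}_{\ge0}$ and $x\in\mathbb R^{A_f}_{\ge0}$ satisfy

$$
\begin{aligned}
y_r&=1, && &&\text{(2a)}\\
\operatorname{ex}_{\hat x}(v)-x(\delta^+_{D_f}(v))&=y_v &&\forall v\in V_c\setminus\{r\}, &&\text{(2b)}\\
\hat x_{\hat a}&\le M y_v &&\forall v\in V_c,\ \hat a\in\delta^-_{D_c}(v), &&\text{(2c)}\\
\hat x_{\hat a}+x_a&\le M y_v &&\forall \hat a\in A_c,\ v\in P_f(\hat a),\ a\in\delta^-_{D_f}(v), &&\text{(2d)}\\
\operatorname{ex}_x(v)&=y_v &&\forall v\in V\setminus V_c, &&\text{(2e)}\\
x_{uv}&\le M_{uv}\,y_u &&\forall (u,v)\in A_f \text{ with } u\in V_c, &&\text{(2f)}\\
x_{uv}&\le M_{uv}\,y_v &&\forall (u,v)\in A_f \text{ with } v\notin V_c. &&\text{(2g)}
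\end{aligned}
$$

Systems (1) and (2) are the relaxations of models (7) and (12) in [BSS21].

## 3 Comparing the LP Relaxations

**Proposition 1.** *For every graph $G$ with root $r$, every set $V_c$ containing $r$ and all vertices of degree greater than 2, and all constants $M_{uv}\le M$, we have $\mathcal C\subseteq\mathcal F$.*

*Proof.* Let $y\in\mathcal C$, with flows $\hat x$ and $x$. Route each coarse flow along its chain, and delete the fine flow on arcs entering coarse vertices. That is, define for $a\in A$

$$
f_a=\begin{cases}\hat x_{\hat a}&\text{if $a$ lies on the chain of }\hat a,\\ 0&\text{if $a$ lies on no chain,}\end{cases}
\qquad
g_a=\begin{cases}x_a&\text{if the head of $a$ is fine,}\\ 0&\text{otherwise.}\end{cases}
$$

We claim that $z=f+g$ satisfies

$$
0\le z_{uv}\le M y_v\quad\forall (u,v)\in A,
\qquad\quad
\operatorname{ex}_z(v)\ge y_v\quad\forall v\ne r. \tag{3}
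$$

If $(u,v)$ lies on a chain, its upper bound is (2c) for coarse $v$ and (2d) for fine $v$. On any other arc, $z$ is zero or bounded by (2g).

A coarse vertex $v\neq r$ meets chains only at their ends, so $\operatorname{ex}_f(v)=\operatorname{ex}_{\hat x}(v)$. Also $\operatorname{ex}_g(v)=-x(\delta^+_{D_f}(v))$, and (2b) gives $\operatorname{ex}_z(v)=y_v$. At a fine vertex $v$, each entering chain leaves again, so $\operatorname{ex}_f(v)=0$. Only outgoing fine flow was deleted there, and (2e) gives $\operatorname{ex}_z(v)\ge\operatorname{ex}_x(v)=y_v$. This proves the claim.

The solutions of (3) thus form a nonempty compact set. Choose a solution $z^*$ minimizing $z^*(A)$. If $\operatorname{ex}_{z^*}(v)>y_v\ge0$ for some $v\ne r$, then some arc $(u,v)$ carries positive flow. Lowering this flow slightly preserves (3), since $v$ has slack and the excess at $u$ increases. This contradicts minimality. Hence $(y,z^*)$ satisfies (1), and $y\in\mathcal F$. □

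For strictness we use the same mechanism as [BSS21, Proposition 2]: an arc whose flow fits under $M$ but not under $M_{uv}$. The example below also meets the two additional assumptions mentioned in Section 2.

**Proposition 2.** *With the distance constants, there is an instance for which $\mathcal C\ne\mathcal F$.*

*Proof.* Take the path $r,u,v,w,t$ with $V_c=\{r,t\}$, so that $M=4$ and $M_{uv}=3$. Let

$$(y_r,y_u,y_v,y_w,y_t)=(1,1,\tfrac13,1,0).$$

The flow with $z_{ru}=\frac73$, $z_{uv}=\frac43$, $z_{vw}=1$, and zero elsewhere shows that $y\in\mathcal F$. In a solution of (2), constraint (2f) would force $x_{tw}=0$. Adding (2e) for $v$ and $w$ would then give $x_{uv}\ge\frac43$, whereas (2g) requires $x_{uv}\le1$. So $y\notin\mathcal C$. □

**Relation to the Original Proof** The induction step in [BSS21] selects a chain from $u$ to $v$, oriented so that $\hat x_{uv}\ge\hat x_{vu}$, and declares its inner vertices coarse. It assigns $\hat x_{uv}+x_{ij}-x_{ji}$ to each arc $(i,j)$ of the chain and zero to the reverse arc. System (2) must then be verified for the new pair of networks. The proof above has no intermediate networks, no choice of orientation, and no cancellation of opposite flows.

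It also covers solutions for which that induction step needs a further argument. System (2) allows fine flow to enter a coarse vertex and vanish there. For example, on the path $r,w,t$ with $V_c=\{r,t\}$ and the distance constants, the values

$$(y_r,y_w,y_t)=(1,1,0),\qquad x_{rw}=2,\qquad x_{wt}=1$$

are feasible, with all other flows zero. In one orientation, the induction step sends a unit of flow into $t$ although $y_t=0$. In the other, it produces negative flows. Our proof deletes the unit on $(w,t)$, and minimality lowers the flow on $(r,w)$ to 1.

## 4 Conclusions

The inclusion $\mathcal C\subseteq\mathcal F$ holds because the coarse flow, together with the fine flow into fine vertices, already meets every demand within the SCF capacities. When every arc lies on a chain, the proof uses neither (2f) nor (2g). In that case the inclusion remains valid however these two families of bounds are changed.
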